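\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TV}{D_{\mathrm{TV}}}

\begin{document}
\title{\bf A sharp threshold for the number of likelihood evaluations in Bayesian inversion with q-Gaussian and other bounded product priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The cost of Bayesian inversion is usually measured by the number of likelihood evaluations. In this paper we determine exactly when this cost is polynomial in the number $m$ of unknowns, for the class of all negative log-likelihoods whose Hessian lies between fixed constants $a<b$. Under the prior the unknowns are i.i.d. with density $e^{-V}$ on a bounded interval, where $V$ is $C^2$ and $V''$ is bounded below. The answer is the sign of a number $\kappa(a,b)$ defined by a one-dimensional eigenvalue problem. If $\kappa\geq0$, then $O(m^3)$ evaluations suffice to sample the posterior with fixed accuracy. If $\kappa<0$, every algorithm needs exponentially many evaluations in the worst case. For $b>0$ this remains true for typical data of suitably constructed, correctly specified, non-Gaussian observation models. Moreover, $\max\{\kappa,0\}$ is the optimal dimension-free spectral gap over the class. Two examples are worked out. Densities on $[-1,1]^m$ with $L$-Lipschitz log-gradient can be sampled with polynomially many evaluations if and only if $L\leq L_*\approx1.708$. For log-concave likelihoods and a q-Gaussian prior, there is an exponentially hard range of noise levels exactly when the prior is bimodal.

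\noindent \textbf{Key words:} q-Gaussian prior; Query complexity; Poincar\'e inequality; Non-log-concave sampling

\noindent \textbf{MSC 2010}: 65C05, 62F15, 60E15, 65Y20
\end{abstract}

\section{Introduction}
The Bayesian solution of an inverse problem \cite{kaipio,stuart} with unknown $x\in\mathbb{R}^m$ is the posterior distribution
\begin{align}\label{bayes}
\pi_\Psi(dx)=\frac{1}{Z_\Psi}e^{-\Psi(x)}\mu^{\otimes m}(dx),\qquad Z_\Psi=\int e^{-\Psi}d\mu^{\otimes m}.
\end{align}
Here $\mu$ is the prior of one component, and the potential $\Psi$ is the negative log-likelihood of the data. A user has to choose the prior, and then has to draw samples, paying one forward solve for each evaluation of $\Psi$. These two tasks are linked. A prior that describes the unknown well may make the posterior non-log-concave, and one would like to know how much non-convexity can be afforded.

The q-Gaussian distributions \cite{bks,szablowski} are a natural family in which to ask this. They have bounded support for $-1<q<1$, and they connect the Bernoulli law ($q=-1$) to the Gaussian law ($q=1$). Deng and Yang \cite{deng} proposed them as priors for inverse problems. They pointed out that the prior becomes bimodal below $q_0\approx-0.107$, so that the associated penalty is non-convex and the optimization problem is difficult. This leaves open whether sampling also becomes difficult, and at which noise level.

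Many acceleration methods replace the forward model \cite{marzouk} or the likelihood \cite{nagel,deng} by a polynomial fitted to point values, for instance by Christoffel least squares \cite{narayan}. These methods and MCMC have in common that they see $\Psi$ only through evaluations. For general smooth non-log-concave targets, exponentially many evaluations are necessary \cite{lrg,chak,he,olivucci}. These lower bounds do not identify a critical value of the smoothness constant. In the other direction, Helffer \cite{helffer} and Ledoux \cite{ledoux} gave a sufficient condition for a dimension-free Poincar\'e inequality for \eqref{bayes}; see also \cite{gentil}. A sharp threshold is known for Ising models, where the potential is an explicit quadratic form. Sampling is fast when its spectral width is below one \cite{bb,ekz}, and NP-hard when it is above one \cite{gkk}, as conjectured in \cite{kunisky}. Bruna and Han \cite{bruna} extended the sufficient condition to linear inverse problems with general priors. Their argument relies on the potential being quadratic.

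In this paper we find the exact threshold for nonlinear problems. The prior is any law on a bounded interval satisfying Assumption \ref{ass} below, and $\Psi$ ranges over all potentials with $aI\preceq\nabla^2\Psi\preceq bI$, where $a<b$ do not depend on $m$. We define a number $\kappa(a,b)$ by a one-dimensional problem, and prove that the worst-case number of evaluations needed to sample with fixed accuracy is
\begin{align*}
O(m^2)\ \text{ if }\kappa>0,\qquad O(m^3)\ \text{ if }\kappa=0,\qquad e^{\Theta(m)}\ \text{ if }\kappa<0.
\end{align*}
The lower bound needs no complexity-theoretic hypothesis and applies to every algorithm. For $b>0$ it also holds for typical data of certain correctly specified, non-Gaussian observation models. We prove in addition that $\max\{\kappa,0\}$ is the exact worst-case spectral gap, which gives the optimal form of the Helffer--Ledoux criterion for this class. Both directions come from the same one-dimensional quadratic form. Its nonnegativity tensorizes, and any function on which it is negative can be turned into a potential with a hidden phase. To our knowledge, an exact threshold of this kind was not known even for the uniform prior.

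The remaining sections are arranged as follows. Section 2 collects facts on the priors. In Section 3 we define $\kappa$ and find the optimal spectral gap. Section 4 gives the sampling algorithm. In Section 5 we prove the lower bounds and the dichotomy. The uniform and q-Gaussian priors are treated in Section 6.

\section{Preliminaries}
Let $\mathcal I=(-R,R)$ and $\Omega=[-R,R]^m$ with $0<R<\infty$. The following is assumed throughout.

\begin{assumption}\label{ass}
The prior $\mu(dx)=e^{-V(x)}dx$ is a probability measure on $\mathcal I$, with $V\in C^2(\mathcal I)$ and $V''\geq-K$ for some $K\geq0$.
\end{assumption}

The density may vanish at the endpoints. For $-1<q<1$, the q-Gaussian law has $R=2/\sqrt{1-q}$ and density
\begin{align}\label{qg}
f^{(q)}(x)=\frac{\sqrt{1-q}}{\pi}\sin\theta\prod_{n\geq1}(1-q^n)|1-q^ne^{2i\theta}|^2,\qquad x=R\cos\theta .
\end{align}
We use three facts from \cite{szablowski}. The second and fourth moments are $1$ and $2+q$. With $x=R\sin\vartheta$, the density is a positive multiple of $\sum_{k\geq0}q^{k(k+1)/2}\cos((2k+1)\vartheta)$. It is bimodal for $q<q_0$, where $q_0\approx-0.107$ is the largest root of $\sum_{k\geq0}(2k+1)^2q^{k(k+1)/2}=0$.

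The convexity of $V$ for $q\geq q_0$ is inferred in \cite{deng} from unimodality. Since unimodal densities need not be log-concave, we give a proof.

\begin{Lemma}\label{lem:q}
The q-Gaussian law satisfies Assumption \ref{ass} for $-1<q<1$. If $q\geq-1/3$, then $V''$ is an increasing function of $|x|$. The function $V$ is convex if and only if $q\geq q_0$.
\end{Lemma}
\begin{proof}
Put $t=x^2/R^2$, $\sigma_0=1$ and $\sigma_n=4q^n/(1+q^n)^2<1$ for $n\geq1$. By \eqref{qg}, $V$ equals $-\frac12\log(1-t)-\sum_{n\geq1}\log(1-\sigma_nt)$ up to a constant. Hence
\begin{align*}
R^2V''(x)=\frac{1+t}{(1-t)^2}+2\sum_{n\geq1}\frac{\sigma_n(1+\sigma_nt)}{(1-\sigma_nt)^2}.
\end{align*}
The first term is positive and the series is bounded on $[0,1]$, which gives Assumption \ref{ass}. For $n\geq 0$, the $t$-derivative of the $n$-th fraction is $\sigma_n^2(3+\sigma_nt)/(1-\sigma_nt)^3$. If $q\geq-1/3$, all $\sigma_n\geq-3$, and the monotonicity follows. By the cosine series, $V''(0)$ has the sign of $\sum_k(2k+1)^2q^{k(k+1)/2}$, which is nonnegative for $q\geq q_0$. So $V$ is convex for these $q$. For $q<q_0$, bimodality excludes convexity.
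\end{proof}

The spectral gap of a probability measure $\pi$ on $\Omega$ is
\begin{align*}
\gap(\pi)=\inf\Big\{\int|\nabla f|^2d\pi\ :\ f\in C^1(\Omega),\ \Var_\pi f=1\Big\}.
\end{align*}
Besides Hoeffding's inequality, we need the following classical results.
\begin{itemize}
\item[(a)] If $\log(d\pi'/d\pi)$ has oscillation at most $\omega$, then $\gap(\pi')\geq e^{-\omega}\gap(\pi)$ \cite{holley}.
\item[(b)] A probability density $e^{-U}$ on an interval with $U''\geq\alpha>0$ has variance at most $1/\alpha$ \cite{bl}.
\item[(c)] Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem, see \cite{bl}).
\item[(d)] A log-concave probability measure on an interval of length $2R$ has gap at least $\pi^2/(4R^2)$ \cite{payne}.
\end{itemize}

\section{Bayesian inversion based on bounded product priors}
For $a\leq b$, let $\cP_m(a,b)$ be the set of $\Psi\in C^1(\Omega)$ such that
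\begin{align*}
\Psi(x)-\tfrac a2|x|^2\quad\text{and}\quad\tfrac b2|x|^2-\Psi(x)\quad\text{are convex on }\Omega.
\end{align*}
For smooth $\Psi$ this means $aI\preceq\nabla^2\Psi\preceq bI$. For example, data $y=\varphi(x)+\delta\xi$ with standard Gaussian $\xi$ give $\Psi=|\varphi-y|^2/(2\delta^2)$ and
\begin{align*}
\nabla^2\Psi=\delta^{-2}\Big(D\varphi^TD\varphi+\sum_k(\varphi_k-y_k)\nabla^2\varphi_k\Big).
\end{align*}
The class $\cP_m(0,\delta^{-2})$ consists of the log-concave likelihoods that are no more sharply curved than a direct Gaussian observation with noise level $\delta$.

When $m=1$ we write $g$ for the potential and $\nu_g$ for the posterior. Define
\begin{align}\label{kappa}
Q_g(h)=\frac{\int(h'^2+V''h^2)\,d\nu_g}{\int h^2d\nu_g},\qquad
\kappa(a,b)=a+\inf_{g\in\cP_1(a,b)}\ \inf_{h}\ Q_g(h),
\end{align}
where $h$ runs over the nonzero Lipschitz functions with compact support in $\mathcal I$. Clearly $\kappa(a,b)\geq a-K$, and
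\begin{align}\label{mono}
\kappa(a+t,b)\geq\kappa(a,b)+t\qquad(0\leq t\leq b-a).
\end{align}
For $a<b$, call $(g,h)$ a \emph{regular pair} if $g$ is smooth with $a<g''<b$ on $\overline{\mathcal I}$ and $0\neq h\in C_c^\infty(\mathcal I)$. The infimum in \eqref{kappa} may be restricted to regular pairs: approximate $g''$ in $L^1$ and $h$ in $H^1$.

\begin{Lemma}\label{lem:ibp}
Let $g\in C^2(\overline{\mathcal I})$, $h\in C_c^\infty(\mathcal I)$ and $h^*=(V'+g')h-h'$. For $F\in C^1(\overline{\mathcal I})$,
\begin{align}
\int h^*F\,d\nu_g&=\int hF'\,d\nu_g,\label{ibp1}\\
\int(h^*)^2d\nu_g&=\int\big(h'^2+(V''+g'')h^2\big)d\nu_g\geq\gap(\nu_g)\int h^2d\nu_g.\label{ibp2}
\end{align}
\end{Lemma}
\begin{proof}
Both identities are integrations by parts. For the inequality, take $H'=h$ with $\int Hd\nu_g=0$. In $L^2(\nu_g)$ we have $\|h\|^2=\int h^*Hd\nu_g\leq\|h^*\|\|H\|$ and $\gap(\nu_g)\|H\|^2\leq\|h\|^2$.
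\end{proof}

The next lemma attaches to a regular pair a jointly convex family of potentials. All our extremal examples are built from it. Given $(g,h)$ and $\rho>0$, put $\nu=\nu_g$ and define
\begin{gather}
F'=(g''-a)h,\quad\int Fd\nu=0,\qquad G=(g''-a)h^2+\rho,\qquad g_u=g-uF+\tfrac{u^2}2G,\label{family}\\
S=\int(g''-a)h^2d\nu,\qquad d=\int(F^2-G)\,d\nu,\qquad z(u)=\int e^{uF-u^2G/2}d\nu.\nonumber
\end{gather}
By Lemma \ref{lem:ibp},
\begin{align}\label{S}
\int h^*Fd\nu=S>0,\qquad\int(h^*)^2d\nu=S+(a+Q_g(h))\int h^2d\nu.
\end{align}

\begin{Lemma}\label{lem:family}
There is $u_1>0$ such that $(x,u)\mapsto g_u(x)-ax^2/2$ is convex and $g_u''\leq b$ on $\overline{\mathcal I}\times[-u_1,u_1]$. Moreover $z(u)=1+du^2/2+O(u^3)$. If $a+Q_g(h)<0$, then $d>0$ for small $\rho$.
\end{Lemma}
\begin{proof}
Put $w=g''-a>0$. At $u=0$ the Hessian in $(x,u)$ is
$\left(\begin{smallmatrix}w&-wh\\-wh&wh^2+\rho\end{smallmatrix}\right)$, with determinant $w\rho>0$, and $g''<b$. The first claim follows by compactness. The second is Taylor's formula. If $a+Q_g(h)<0$, then \eqref{S} gives $\|h^*\|^2<S\leq\|h^*\|\|F\|$. Hence $\|F\|^2>S$, and $d=\|F\|^2-S-\rho$ is positive for small $\rho$.
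\end{proof}

\begin{thm}\label{thm:gap}
For $a\leq b$, every $\Psi\in\cP_m(a,b)$ satisfies $\gap(\pi_\Psi)\geq\kappa(a,b)$. For $a<b$ this is optimal:
\begin{align}\label{optgap}
\inf_{m\geq1}\ \inf_{\Psi\in\cP_m(a,b)}\gap(\pi_\Psi)=\max\{\kappa(a,b),0\}.
\end{align}
\end{thm}
\begin{proof}
\emph{Lower bound.} It suffices to treat the restriction $\pi$ of $\pi_\Psi$ to a cube $[-r,r]^m$, $r<R$, with $\Psi$ smooth there. Indeed, mollification preserves the Hessian bounds, and the Poincar\'e inequality for a fixed $f\in C^1(\Omega)$ passes to the limit. Put
\begin{align*}
U=\Psi+\sum_iV(x_i),\qquad\partial_i^*=-\partial_i+\partial_iU,\qquad\mathcal L=\sum_i\partial_i^*\partial_i.
\end{align*}
Let $f$ be a finite linear combination of the functions $\prod_i\cos(k_i\pi(x_i+r)/2r)$, and denote its partial derivatives by subscripts. On the faces $x_i=\pm r$, both $f_i$ and $f_{ij}$, $j\neq i$, vanish. Since $\partial_j\partial_i^*=\partial_i^*\partial_j+U_{ij}$, two integrations by parts give, without boundary terms,
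\begin{align}\label{bochner}
\int(\mathcal Lf)^2d\pi=\sum_{i,j}\int\big(f_{ij}^2+U_{ij}f_if_j\big)d\pi
\geq\sum_i\int\big(f_{ii}^2+(V''(x_i)+a)f_i^2\big)d\pi.
\end{align}
In the $i$-th term, fix the other coordinates. As a function of $x_i$, the potential $\Psi$ extends to some $g\in\cP_1(a,b)$, and $f_i$ extends by zero to an admissible $h$. By \eqref{kappa},
\begin{align}\label{gamma2}
\int(\mathcal Lf)^2d\pi\geq\kappa(a,b)\int|\nabla f|^2d\pi.
\end{align}
The density of $\pi$ is bounded above and below on the cube. So $\lambda=\gap(\pi)$ is positive and is attained by a weak Neumann eigenfunction $f\in H^1$. This function solves $\Delta f=\nabla U\cdot\nabla f-\lambda f\in L^2$ weakly with Neumann conditions, so its cosine series converges in $H^2$. Thus \eqref{gamma2} applies to it, and gives $\lambda^2\geq\kappa(a,b)\lambda$.

\emph{Optimality.} Suppose that the left side of \eqref{optgap} is $\lambda>0$. We show that $a+Q_g(h)\geq\lambda$ for every regular pair. Fix $\rho,M>0$, and for $m\geq M^2/u_1^2$ put
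\begin{align*}
\Psi(x)=-\log\int_{-M}^M\exp\Big(-\sum_ig_{\xi/\sqrt m}(x_i)\Big)d\xi.
\end{align*}
By Lemma \ref{lem:family} and (c), $\Psi-a|x|^2/2$ is convex. The function $b|x|^2/2-\Psi$ is the logarithm of an integral of log-convex functions, hence convex. So $\Psi\in\cP_m(a,b)$.

The measure $\pi_\Psi$ is a mixture. The variable $\xi$ has density proportional to $z(\xi/\sqrt m)^m$, which tends to $e^{d\xi^2/2}$ uniformly on $[-M,M]$. Given $\xi$, the coordinates are i.i.d. with law $\nu_{g_{\xi/\sqrt m}}$. Let $H\in C^1(\overline{\mathcal I})$ have $\nu$-mean zero, and let $f=m^{-1/2}\sum_iH(x_i)$. Given $\xi$, the mean of $f$ tends to $\xi\int HFd\nu$ and its variance tends to $\|H\|^2$, uniformly in $\xi$. Also $\int|\nabla f|^2d\pi_\Psi\to\|H'\|^2$. All norms are those of $L^2(\nu)$. Therefore
\begin{align*}
\lambda\Big(\|H\|^2+W_M\Big(\int HFd\nu\Big)^2\Big)\leq\|H'\|^2,
\end{align*}
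where $W_M$ is the variance of the density proportional to $e^{d\xi^2/2}$ on $[-M,M]$. If $d\geq0$, then $W_M\geq M^2/3$, and the choice $H=F$ gives a contradiction as $M\to\infty$. So $d<0$, and we may replace $W_M$ by its limit $1/|d|$, where $|d|=S+\rho-\|F\|^2$.

Now take $H'=h$ and $r=S/(S+\rho)$. By \eqref{ibp1},
\begin{align*}
\|h\|^2=\int(h^*-rF)Hd\nu+r\int HFd\nu.
\end{align*}
The Cauchy--Schwarz inequality and \eqref{S} yield
\begin{align*}
\|h\|^4\leq\big(\|h^*-rF\|^2+r^2|d|\big)\frac{\|h\|^2}\lambda
=\Big(\|h^*\|^2-\frac{S^2}{S+\rho}\Big)\frac{\|h\|^2}\lambda.
\end{align*}
Letting $\rho\to0$ and using \eqref{S} again, we get $\lambda\leq a+Q_g(h)$.
\end{proof}

\begin{remark}\label{rem:HL}
Reducing \eqref{bochner} to one-dimensional conditional measures is the idea of Helffer and Ledoux \cite{helffer,ledoux}. For the class $\cP_m(a,b)$ their criterion gives the lower bound $\inf_g\gap(\nu_g)-(b-a)$. It estimates the conditional gap and the diagonal of $\nabla^2\Psi$ separately, whereas in \eqref{kappa} the diagonal has cancelled. Section 6.1 shows that this changes the threshold.
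\end{remark}

\section{Posterior sampling based on the proximal algorithm}
An \emph{algorithm} knows $\mu,a,b,m$, may be randomized and adaptive, and accesses $\Psi$ only through queries. A query at $x\in\Omega$ returns the germ of $\Psi$ at $x$, and so its value and all derivatives that exist. Other computation is not counted.

The algorithm below is the proximal sampler of \cite{lst,ccsw}, with a rejection step adapted to the prior. It uses only values and gradients. Its other operations are sampling from, and taking means of, explicit one-dimensional densities. Put
\begin{align*}
\beta=b-a>0,\qquad\eta^{-1}=\beta m+K+|a|,\qquad\Phi(x)=\Psi(x)-\tfrac a2|x|^2.
\end{align*}
For $\zeta\in\mathbb R^m$ and $w\in\Omega$, define the product measure
\begin{align*}
P_{\zeta,w}(dx)\propto\exp\Big(-\nabla\Phi(w)\cdot x-\frac a2|x|^2-\frac{|x-\zeta|^2}{2\eta}\Big)\mu^{\otimes m}(dx),
\end{align*}
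and denote its mean by $M_\zeta(w)$. The remainder $E_w(x)=\Phi(x)-\Phi(w)-\nabla\Phi(w)\cdot(x-w)$ satisfies $0\leq E_w(x)\leq\beta|x-w|^2/2$.

\medskip
\begin{tabular}{l}
\hline
{\bf Algorithm PS:} Proximal sampler\\
\hline
Draw $x^{(0)}$ from $\pi^{(0)}\propto\exp(-\nabla\Phi(0)\cdot x-a|x|^2/2)\,\mu^{\otimes m}(dx)$.\\
for $k=1,2,\dots$ do\\
\hspace{0.5cm} Draw $\zeta\sim N(x^{(k-1)},\eta I)$ and set $w=M_\zeta(0)$.\\
\hspace{0.5cm} Draw $x\sim P_{\zeta,w}$ and accept it with probability $e^{-E_w(x)}$.\\
\hspace{0.5cm} Repeat the last line until acceptance, and set $x^{(k)}=x$.\\
end for\\
\hline
\end{tabular}
\medskip

\begin{thm}\label{thm:upper}
Let $a<b$, $\kappa(a,b)\geq0$, $\Psi\in\cP_m(a,b)$ and $0<\epsilon<1$. Algorithm PS produces a sample whose law $\hat\pi$ satisfies $D_{KL}(\hat\pi\|\pi_\Psi)\leq\epsilon$, with an expected number of queries at most
\begin{align*}
Cm\big(m+\log\tfrac1\epsilon\big)\ \text{ if }\kappa(a,b)>0,\qquad
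Cm^2\big(m+\log\tfrac1\epsilon\big)\ \text{ if }\kappa(a,b)=0.
\end{align*}
The constant $C$ depends only on $\mu,a,b$.
\end{thm}
\begin{proof}
We first bound $\lambda=\gap(\pi_\Psi)$. If $\kappa>0$, then $\lambda\geq\kappa$ by Theorem \ref{thm:gap}. If $\kappa=0$, put
\begin{align*}
\tilde\Psi=\big(1-\tfrac1m\big)\Psi+\tfrac1m\big(\Psi(0)+\nabla\Psi(0)\cdot x+\tfrac b2|x|^2\big).
\end{align*}
Then $\tilde\Psi\in\cP_m(a+\beta/m,b)$ and $0\leq\tilde\Psi-\Psi\leq\beta R^2/2$. Theorem \ref{thm:gap}, \eqref{mono} and (a) give $\lambda\geq\beta e^{-\beta R^2/2}/m$.

Next we bound the cost of one iteration. By (b), each factor of $P_{\zeta,w}$, and each exponential tilt of it, has variance at most $1/(\beta m)$. The derivative of the mean with respect to the tilt is the variance, and $\nabla\Phi$ is $\beta$-Lipschitz. So $M_\zeta$ is $1/m$-Lipschitz. For $w=M_\zeta(0)$ we get $|M_\zeta(w)-w|\leq|w|/m\leq R/\sqrt m$, and thus
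\begin{align*}
\int|x-w|^2P_{\zeta,w}(dx)\leq\beta^{-1}+R^2.
\end{align*}
By Jensen's inequality, the acceptance probability is at least $e^{-(1+\beta R^2)/2}$. An iteration therefore costs $O(1)$ queries in expectation. The accepted point has law proportional to $e^{-|x-\zeta|^2/(2\eta)}\pi_\Psi(dx)$. This is the conditional law of $X\sim\pi_\Psi$ given $X+\sqrt\eta\,\xi=\zeta$, with $\xi$ standard Gaussian.

Each iteration contracts the $\chi^2$ divergence from $\pi_\Psi$ by the factor $(1+\lambda\eta)^{-1}$. We recall the argument of \cite{ccsw}. Let $f$ be a bounded probability density with respect to $\pi_\Psi$. Let $p_t$ be the law of $X+\sqrt t\,\xi$, and put $f_t=\mathbb E[f(X)\mid X+\sqrt t\,\xi=\cdot\,]$. The heat equation gives
\begin{align*}
\frac d{dt}\Var_{p_t}f_t=-\int|\nabla f_t|^2dp_t\leq-\frac{\Var_{p_t}f_t}{\lambda^{-1}+t},
\end{align*}
because Poincar\'e constants are subadditive under convolution. Hence $\Var_{p_\eta}f_\eta\leq\Var_{\pi_\Psi}f/(1+\lambda\eta)$. The conditional draw maps $p_\eta$ to $\pi_\Psi$ and cannot increase $\chi^2$.

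Finally, $0\leq E_0\leq\beta R^2m/2$ gives $d\pi^{(0)}/d\pi_\Psi\leq e^{\beta R^2m/2}$. Since $D_{KL}\leq\chi^2$, it suffices to run $\lceil(1+(\lambda\eta)^{-1})(\beta R^2m/2+\log\frac1\epsilon)\rceil$ iterations.
\end{proof}

We have not optimized the powers of $m$. For faster implementations of the proximal sampler beyond log-concavity, see \cite{guo}.

\section{Complexity analysis}
We now show that no algorithm is efficient when $\kappa<0$. As in \cite{lrg,he}, the posterior mass is placed in a region that the queries are unlikely to find. The use of hidden signs, with answers that do not depend on them away from that region, goes back to lower bounds for submodular maximization \cite{fmv}. The new point is that Lemma \ref{lem:family} allows this with no loss in $a$ and $b$.

\begin{thm}\label{thm:lower}
Let $a<b$ and $\kappa(a,b)<0$. There is $c>0$ such that the following holds for all large $m$ and every algorithm making at most $e^{cm}$ queries.
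\begin{itemize}
\item[(i)] For some $\Psi\in\cP_m(a,b)$, the law $\hat\pi$ of the output satisfies $\TV(\hat\pi,\pi_\Psi)\geq1-3e^{-cm}$.
\item[(ii)] If the output is an estimate of the evidence $Z_\Psi$, then for some $\Psi\in\cP_m(a,b)$ it is wrong by a factor larger than $e^{cm}$ with probability at least $1/3$.
\end{itemize}
\end{thm}
\begin{proof}
Choose a regular pair with $a+Q_g(h)<0$, and $\rho$ such that $d>0$. Fix $0<v\leq\min\{u_1,d/8\}$ so small that $z(\pm v)\geq e^{dv^2/4}$. Put $\Psi_0(x)=\sum_ig(x_i)$, and for $\tau\in\{-1,1\}^m$ put
\begin{align}\label{hard}
\Psi_\tau(x)&=\min_{0\leq u\leq v}\Big[\sum_ig_{\tau_iu}(x_i)+v^2mu\Big]\\
&=\Psi_0(x)-\max_{0\leq u\leq v}\Big[u\Big(\sum_i\tau_iF(x_i)-v^2m\Big)-\frac{u^2}2\sum_iG(x_i)\Big].\nonumber
\end{align}
The function $\Psi_\tau-a|x|^2/2$ is a partial minimum of a jointly convex function, and $b|x|^2/2-\Psi_\tau$ is a maximum of convex functions. The minimizer is unique since $G>0$, so $\Psi_\tau$ is $C^1$. Hence $\Psi_\tau\in\cP_m(a,b)$. Also $\Psi_\tau=\Psi_0$ outside the closed set
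\begin{align*}
B(\tau)=\Big\{x\in\Omega:\ \sum_i\tau_iF(x_i)\geq v^2m\Big\}.
\end{align*}

Taking $u=v$ in \eqref{hard} gives
\begin{align}\label{ratio}
\frac{Z_{\Psi_\tau}}{Z_{\Psi_0}}\geq e^{-v^3m}\prod_iz(\tau_iv)\geq e^{dv^2m/8}.
\end{align}
Set $3c=\min\{dv^2/8,\ v^4/(2\|F\|_\infty^2)\}$. Then
\begin{align*}
\pi_{\Psi_\tau}(\Omega\setminus B(\tau))\leq Z_{\Psi_0}/Z_{\Psi_\tau}\leq e^{-3cm}.
\end{align*}
On the other hand, if $\tau$ is uniformly random and $x$ is fixed, Hoeffding's inequality gives $\mathbb P(x\in B(\tau))\leq e^{-3cm}$.

Run the algorithm on $\Psi_0$. Its queries and output are independent of $\tau$. With probability at least $1-(e^{cm}+1)e^{-3cm}$, none of these points lies in $B(\tau)$. On that event, the run on $\Psi_\tau$ with the same random seed is identical. So, on average over $\tau$, the output on $\Psi_\tau$ lies in $B(\tau)$ with probability at most $2e^{-2cm}$. This proves (i).

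By \eqref{ratio}, no number is within a factor $e^{cm}$ of both $Z_{\Psi_0}$ and $Z_{\Psi_\tau}$. The two runs agree with probability at least $1-e^{-2cm}$, and (ii) follows.
\end{proof}

\begin{remark}
The potentials above occur in inverse problems with Gaussian noise. Take one observation $y=0$ and the forward map $\varphi=\delta\sqrt{2(\Psi+C_m)}$, with $C_m$ large and independent of $\tau$. The theorem applies in particular to surrogates fitted to likelihood values, such as those of \cite{nagel,deng}, whatever basis, design and regression method are used.
\end{remark}

One may suspect that the hard posteriors arise only from data that the model would never produce. The next theorem excludes this, if general observation models are allowed. In an observation model $p(y|x)$ we draw $X\sim\mu^{\otimes m}$ and then $Y\sim p(\cdot|X)$. The algorithm receives $Y$. A query now consists of a point $x$ and any datum $y'$, and returns the germ of $p(y'|\cdot)$ at $x$.

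\begin{thm}\label{thm:typical}
Let $a<b$, $b>0$ and $\kappa(a,b)<0$. There are $c,C>0$ and, for all large $m$, a finite family of observation models $p_\tau$ with the following properties.
\begin{itemize}
\item[(i)] In each model, $-\log p_\tau(Y|\cdot)\in\cP_m(a,b)$ with probability at least $1-Ce^{-cm}$.
\item[(ii)] For every algorithm making at most $e^{cm}$ queries there is a model $p_\tau$ in which the law $\hat\pi^Y$ of the output and the posterior $\pi^Y$ satisfy
$\mathbb E\,\TV(\hat\pi^Y,\pi^Y)\geq1-Ce^{-cm}$.
\end{itemize}
\end{thm}
\begin{proof}
Choose a regular pair with $a+Q_g(h)<0$. Then choose $a'>a$ and $0<b'<b$ such that $a'<g''<b'$ and $a'+Q_g(h)<0$. Apply Lemma \ref{lem:family} with $a',b'$ in place of $a,b$, and with $d>0$. Add a constant to $g$ so that $\nu=e^{-g}\mu$. Put
\begin{align*}
k_u=e^{-g_u}+e^{-g_{-u}},\qquad A=e^{-g}(F^2-G),\qquad\bar A(x)=\frac1m\sum_iA(x_i).
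\end{align*}
Then $\int Ad\mu=d$ and $\partial_uk_u=2uA+O(u^3)$. Fix $b_0$ with $\max\{a',0\}<b_0<b'$, and let $n$ be the density of $N(0,1/b_0)$. Fix $\gamma>0$ so small that
\begin{align*}
\gamma k_u\leq\tfrac12,\qquad a'\leq b_0-(\log(1-\gamma k_u))''\leq b'\qquad(|u|\leq u_1).
\end{align*}
Below, $v\in(0,u_1]$ is small and fixed, and $m$ is large in terms of $v$. The constant $C_1$ and the constants in $O(\cdot)$ depend on neither.

\emph{Step 1: an unnormalized likelihood.} A datum is $y=(s,t)$, with $s\in\{-1,0,1\}^m$ and one real number $t_i$ for each $i$ with $s_i=0$. We write $dy$ for counting measure in $s$ times Lebesgue measure in $t$. For $0\leq u\leq v$ put
\begin{align*}
\ell_u(y|x)=e^{v^2m(v-u)}\prod_{s_i\neq0}\gamma e^{-g_{s_iu}(x_i)}\prod_{s_i=0}\big(1-\gamma k_v(x_i)\big)n(t_i-x_i),
\end{align*}
and let $\ell=\max_{0\leq u\leq v}\ell_u$. Note that $\ell_v(\cdot|x)$ is a probability density. As for \eqref{hard}, we have $-\log\ell(y|\cdot)\in\cP_m(a',b')$. Furthermore, $\ell(y|\cdot)=\ell_0(y|\cdot)$ outside
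\begin{align*}
B(s)=\Big\{x\in\Omega:\ \sum_is_iF(x_i)\geq v^2m\Big\},
\end{align*}
and $\ell_0$ does not depend on the signs of the $s_i$.

\emph{Step 2: normalization.} We have
\begin{align*}
\int\ell_u(y|x)dy&=e^{v^2m(v-u)}\prod_i\big(1+\gamma(k_u-k_v)(x_i)\big)\\
&\leq\exp\Big(m(v-u)\big[v^2-\gamma(v+u)\bar A(x)+O(v^3)\big]\Big).
\end{align*}
This is always at most $e^{C_1v^2m}$. If $\bar A(x)\geq d/4$, it is at most $e^{-c_1m(v-u)}$ with $c_1=\gamma dv/8$.

Let $\Gamma=\max G$. Choose an integer $J$ such that $\Delta=v/J$ satisfies $\Gamma\Delta\leq c_1$ and $\Gamma\Delta^2\leq2v^2$. The function $u\mapsto\log\ell_u$ is quadratic, with second derivative in $[-m\Gamma,0]$. Rounding an interior maximizer down to a multiple of $\Delta$ gives
\begin{align*}
\ell\leq\ell_v+e^{m\Gamma\Delta^2/2}\sum_{j=1}^J\ell_{v-j\Delta}.
\end{align*}
Hence $N(x)=\int\ell(y|x)dy$ satisfies $N(x)\leq(J+1)e^{(C_1+1)v^2m}$ for all $x$, and
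\begin{align*}
N(x)\leq1+Je^{-c_1\Delta m/2}=:\omega^{-1}\qquad\text{if }\bar A(x)\geq d/4.
\end{align*}
Take a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,d/4]$ and to $0$ on $[d/2,\infty)$, and put $D(x)=(C_1+2)v^2m\,\psi(\bar A(x))$. Then $\omega e^{-D}N\leq1$ everywhere. The matrix $\nabla^2(m\psi(\bar A))$ has entries $m^{-1}\psi''A'(x_i)A'(x_j)+\delta_{ij}\psi'A''(x_i)$, so $\|\nabla^2D\|=O(v^2)$. We take $v$ so small that this norm is at most $\min\{a'-a,b-b'\}$.

Add one further datum $*$, and define for $\tau\in\{-1,1\}^m$
\begin{align*}
p_\tau((s,t)|x)=\omega e^{-D(x)}\ell((\tau s,t)|x),\qquad p_\tau(*|x)=1-\omega e^{-D(x)}N(x),
\end{align*}
where $\tau s$ is the componentwise product. These are observation models, and $-\log p_\tau(y|\cdot)\in\cP_m(a,b)$ for all $y\neq*$.

\emph{Step 3: typical data.} Let $P$ be the joint law of the unknown and the datum for $\tau=(1,\dots,1)$. The model $p_\tau$ is obtained from it by reporting $(\tau s,t)$ instead of $(s,t)$. Let $P_0=\mu^{\otimes m}(dx)\ell_v(y|x)dy$, under which the coordinates are i.i.d. Since $P\geq\omega1_{\{\bar A\geq d/2\}}P_0$, Hoeffding's inequality gives
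\begin{align}\label{close}
\TV(P,P_0)\leq Ce^{-cm}.
\end{align}
The measure $P_0$ never produces $*$, so (i) follows. Under $P_0$,
\begin{align*}
\mathbb E\,s_iF(X_i)=2\gamma\int Fe^{-v^2G/2}\sinh(vF)\,d\nu=2\gamma v\int F^2d\nu+O(v^3)\geq2v^2.
\end{align*}
By Hoeffding's inequality and \eqref{close}, $P(X\in B(s))\geq1-Ce^{-cm}$.

\emph{Step 4: the signs stay hidden.} Let $\tau$ be uniform and independent of $(X,s,t)\sim P_0$, and give the algorithm $Y=(\tau s,t)$. We have $P_0(s_i=\pm1)=\gamma z(\pm v)$. So, given $Y$, the $\tau_i$ are independent and
\begin{align*}
|\mathbb E[\tau_i|Y]|\leq\frac{|z(v)-z(-v)|}{z(v)+z(-v)}=O(v^3).
\end{align*}
For fixed $x$ and $s'$, the conditional mean of $\sum_i\tau_is_i'F(x_i)$ is thus at most $v^2m/2$. Consequently
\begin{align*}
\mathbb P\big(x\in B(\tau s')\mid Y\big)\leq\exp\big(-v^4m/(8\|F\|_\infty^2)\big).
\end{align*}
Consider the run in which every query is answered with $\ell_0$ in place of $\ell$, leaving the answers for $*$ unchanged. Given $Y$, this run is independent of $\tau$. It coincides with the true run unless some query $(x,(s',t'))$ has $x\in B(\tau s')$. Also, $B(s)=B(\tau s')$ when $s'$ is the observed sign vector. A union bound shows, for small $c$, that the true output lies in $B(s)$ with probability at most $Ce^{-cm}$. By \eqref{close}, the same holds under $P$.

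For each $\tau$, the set $B(s)$ is determined by $Y$; we take it to be empty if $Y=*$. By Step 3 its expected posterior mass is at least $1-Ce^{-cm}$. Averaging over $\tau$ proves (ii).
\end{proof}

Let $N_m(a,b)$ be the least worst-case expected number of queries of an algorithm that achieves $\TV(\hat\pi,\pi_\Psi)\leq1/4$ for all $\Psi\in\cP_m(a,b)$.

\begin{corollary}\label{cor:main}
Let Assumption \ref{ass} hold and fix $a<b$. As $m\to\infty$,
\begin{align*}
N_m(a,b)=\begin{cases}O(m^2),&\kappa(a,b)>0,\\O(m^3),&\kappa(a,b)=0,\\e^{\Theta(m)},&\kappa(a,b)<0.\end{cases}
\end{align*}
\end{corollary}
\begin{proof}
The first two cases follow from Theorem \ref{thm:upper} and Pinsker's inequality. Let $\kappa<0$. An algorithm with expected cost at most $e^{cm}/4$ can be stopped after $e^{cm}$ queries, at the price of $1/4$ in total variation. This contradicts Theorem \ref{thm:lower} for large $m$. Conversely, rejection sampling from $\pi^{(0)}$, with acceptance probability $e^{-E_0(x)}$, is exact and costs $O(e^{\beta R^2m/2})$ queries.
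\end{proof}

\section{Examples}
For many priors the infimum over $g$ in \eqref{kappa} reduces to one real parameter. Let
\begin{align*}
\nu_{b,t}(dx)\propto e^{-bx^2/2+tx}\mu(dx),\qquad\Lambda(b)=\inf_{t\in\mathbb R}\gap(\nu_{b,t}).
\end{align*}
For $b=\delta^{-2}$, these are the posteriors of the scalar problem $y=x+\delta\xi$.

\begin{prop}\label{prop:quad}
For $a<b$ we have $\kappa(a,b)\leq\Lambda(b)-(b-a)$. If the sublevel sets of $V''$ are intervals, then equality holds, and in \eqref{kappa} it suffices to take $g''\equiv b$.
\end{prop}
\begin{proof}
Theorem \ref{thm:gap} with $a=b$ and \eqref{ibp2} give $\kappa(b,b)=\Lambda(b)$. The inequality is then \eqref{mono}.

For the converse, fix a smooth $g\in\cP_1(a,b)$ and $r<R$. Let $h>0$ minimize $Q_g$ among functions supported in $[-r,r]$, with minimum $\lambda$. With $\varrho=e^{-V-g}$,
\begin{align*}
(\varrho h')'=(V''-\lambda)\varrho h,\qquad h'(-r)>0>h'(r).
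\end{align*}
The function $\varrho h'$ is strictly decreasing on the interval $\{V''<\lambda\}$ and nondecreasing on each side of it. So it changes sign exactly once, at a point $x_0$. Let $\tilde g$ be a quadratic with $\tilde g''=b$ and $\tilde g'(x_0)=g'(x_0)$. Then $(\tilde g'-g')h'\leq0$, and therefore
\begin{align*}
-h''+(V'+\tilde g')h'+V''h=\lambda h+(\tilde g'-g')h'\leq\lambda h.
\end{align*}
Multiplying by $h$ and integrating against $\nu_{\tilde g}$ gives $Q_{\tilde g}(h)\leq\lambda$.
\end{proof}

\subsection{Uniform prior}
Let $\mu$ be uniform on $(-1,1)$. The class $\cP_m(-L,L)$ consists of all potentials on $[-1,1]^m$ with $L$-Lipschitz gradient.

\begin{corollary}\label{cor:cube}
Let $L_*\approx1.708$ be the positive root of
\begin{align*}
\sum_{k\geq1}\frac{(L/2)^k}{(2k-1)\,k!}=1.
\end{align*}
For the uniform prior, $N_m(-L,L)$ is polynomially bounded if $0<L\leq L_*$, and equals $e^{\Theta(m)}$ if $L>L_*$.
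\end{corollary}
\begin{proof}
By Proposition \ref{prop:quad} we may take $g=L(x-x_0)^2/2$. Substituting $h=\psi e^{g/2}$ gives
\begin{align*}
Q_g(h)=\frac{\int\big(\psi'^2+\frac{L^2}4(x-x_0)^2\psi^2\big)dx}{\int\psi^2dx}-\frac L2.
\end{align*}
Symmetric decreasing rearrangement of $|\psi|$ shows that $x_0=0$ is optimal. After rescaling, $\kappa(-L,L)=L(\lambda(\sqrt L)-1)$, where $\lambda(r)$ is the first Dirichlet eigenvalue of $-h''+xh'$ on $(-r,r)$. The even solution of $-h''+xh'=h$ with $h(0)=1$ is
\begin{align*}
h(x)=1-\sum_{k\geq1}\frac{(x^2/2)^k}{(2k-1)\,k!}.
\end{align*}
It is positive for $|x|<\sqrt{L_*}$ and vanishes at $\pm\sqrt{L_*}$. Thus $\lambda(\sqrt{L_*})=1$. Since $\lambda$ is strictly decreasing, Corollary \ref{cor:main} applies.
\end{proof}

The criterion in Remark \ref{rem:HL} gives nothing once $L\geq1$. Indeed, for $g=-Lx^2/2$, the function $h=(1-Lx^2)_+e^{-Lx^2/2}$ in \eqref{ibp2} shows, by approximation, that $\gap(\nu_g)\leq2L$.

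\subsection{q-Gaussian prior}
We first consider log-concave likelihoods and an arbitrary prior satisfying Assumption \ref{ass}.

\begin{prop}\label{prop:noise}
There is $\delta_c\in[0,\infty)$ such that, for $\delta>0$, $N_m(0,\delta^{-2})$ is polynomially bounded if $\delta\geq\delta_c$, and equals $e^{\Theta(m)}$ if $\delta<\delta_c$. Moreover, $\delta_c=0$ if and only if $\mu$ is log-concave.
\end{prop}
\begin{proof}
The function $b\mapsto\kappa(0,b)$ is nonincreasing. The set where it is negative is open, because a regular pair has $\max g''<b$. For convex $g$, the function $V+g+Kx^2/2$ is convex, so (a) and (d) give $\gap(\nu_g)\geq\pi^2e^{-KR^2/2}/(4R^2)$. By \eqref{ibp2}, $\kappa(0,b)$ is at least this constant minus $b$. Hence it is positive for small $b$. With Corollary \ref{cor:main}, this proves the first claim.

If $V''\geq0$, then $\kappa(0,b)\geq0$ for all $b$. If $V''(x_0)<0$, take $g=b(x-x_0)^2/2$ and a fixed $h$ equal to $1$ near $x_0$. Then $Q_g(h)\to V''(x_0)<0$ as $b\to\infty$.
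\end{proof}

\begin{corollary}\label{cor:q}
Let $\mu$ be the q-Gaussian law with $-1<q<1$.
\begin{itemize}
\item[(i)] $\delta_c(q)>0$ if and only if $q<q_0$, and $\delta_c(q)\to\infty$ as $q\downarrow-1$.
\item[(ii)] For $q\geq-1/3$ and $a<b$, $N_m(a,b)$ is polynomially bounded if and only if $b-a\leq\Lambda(b)$.
\end{itemize}
\end{corollary}
\begin{proof}
All statements except the limit follow from Lemma \ref{lem:q}, Corollary \ref{cor:main} and Propositions \ref{prop:quad} and \ref{prop:noise}. As $q\downarrow-1$, the second and fourth moments show that $\mu$ converges weakly to the symmetric law on $\{-1,1\}$. So does $\nu_{b,0}$, for fixed $b$. A smooth test function equal to $\operatorname{sign}x$ for $|x|\geq1/2$ gives $\gap(\nu_{b,0})\to0$. Hence $\kappa(0,b)\leq\gap(\nu_{b,0})-b$ is eventually negative.
\end{proof}

\begin{remark}
Take $a=0$ in (ii). The condition then says that every posterior of the scalar problem $y=x+\delta\xi$ has \emph{Poincar\'e constant} $1/\gap$ at most $\delta^2$. For linear forward maps of norm one, the sufficient condition of \cite{bruna} only asks that the largest \emph{variance} of these posteriors be below $\delta^2$. That holds for all $q<0$ when $\delta\geq2$, since $R<2$. By (i), the linear criterion therefore does not extend to nonlinear problems, even when the likelihood is log-concave.
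\end{remark}

\section*{Conclusions}
For i.i.d. priors on a bounded interval satisfying Assumption \ref{ass}, and potentials with fixed Hessian bounds, the sign of $\kappa(a,b)$ decides whether posterior sampling needs polynomially or exponentially many likelihood evaluations in the worst case. The same number gives the optimal dimension-free spectral gap. For q-Gaussian priors and log-concave likelihoods, an exponentially hard range of noise levels appears exactly when the prior becomes bimodal. The lower bounds concern the whole class, and a particular forward model may be easier. We have not treated unbounded priors, or typical data under additive Gaussian noise.

\end{document}
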